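\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\spec}{\operatorname{Spec}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\supp}{\operatorname{supp}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Lin}{\mathcal{L}_n^{\mathrm{in}}}
\newcommand{\qin}{\mathfrak{q}_z^{\mathrm{in}}}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{col}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\title{On the convergence of the quadratic method\\ to scattering resonances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
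\maketitle

\begin{abstract}
Second order spectra are studied for Schr\"odinger operators on $\RR^d$ with a real, smooth, compactly supported potential. The trial spaces consist of $C^1$ finite elements on a long, geometrically graded radial mesh, times spherical harmonics of slowly growing degree. In a sector about the positive axis, which depends only on $d$ and on the degree of the elements, the second order spectra are shown to converge to the scattering resonances and their conjugates, with multiplicities. The method uses no complex scaling and no absorbing potential. In particular these trial spaces miss every positive point of the spectrum, even for the Laplacian. For modulated trial spaces, which depend on the potential only through the radius of its support, the convergence holds in the whole open right half-plane, and this sector is optimal. In dimension one the leading term of the finite element error at a simple resonance is determined.
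\end{abstract}

\tableofcontents

\section{Introduction}

The quadratic method assigns to a self-adjoint operator $H$ and a trial space $\mathcal{L}$ a finite set $\spec_2(H,\mathcal{L})$, the second order spectrum. It consists of those $z\in\CC$ for which the compression of $(H-z)^2$ to $\mathcal{L}$ is singular. Each such $z$ certifies that $H$ has spectrum within distance $|\Im z|$ of $\Re z$. In practice the points near the real line are kept and the others are discarded.

The set was introduced by Davies \cite{Davies}, who proposed to read its points as resonances of $H$ relative to $\mathcal{L}$. Its use for eigenvalue enclosures is due to Shargorodsky \cite{Shar00} and to Levitin and Shargorodsky \cite{LS}. Convergence to isolated eigenvalues was established in \cite{B06,B07,BS}, and the optimal rate was found by Strauss \cite{Strauss}. Our starting point is the work of Boulton and Hobiny \cite{BH}, who analysed the method for confining one-dimensional Schr\"odinger operators and Hermite finite elements on a long segment.

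These results leave two questions aside. The first goes back to the origin of the method: do the points which stay away from the real line approximate the resonances of scattering theory? We know of no theorem to this effect. The second is whether the method finds the essential spectrum. Shargorodsky \cite{Shar13} showed that it need not, by an abstract construction with very rapidly growing trial spaces. He noted that all numerical evidence pointed the other way, and left open whether the failure matters in actual computations.

The goal of this paper is to answer both questions for $H=-\Delta+V$ with real $V\in C_c^\infty(\RR^d)$. We use $C^1$ elements as in \cite{BH}, but grade the mesh geometrically. The discretisation error then acts as an absorbing layer, for outgoing and incoming waves at the same time. The continuous spectrum is removed from a sector and the resonances appear in its place.

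Section~\ref{secset} contains the statements. The main one is Theorem~\ref{thmfe}, which gives convergence to the resonances in a sector whose opening depends only on the dimension and the degree of the elements. We do not compute this opening. Theorem~\ref{thmhalf} reaches the optimal sector $\Re z>0$ with less conventional trial spaces. Theorem~\ref{thmrate} gives the exact rate for $d=1$ and a simple resonance. The rate is slow, so these results explain what the quadratic method computes, and we do not offer it as a rival to complex scaling \cite{AC,DZ}.

The closest results in spirit concern complex absorbing potentials \cite{RM,Stefanov}, in particular Zworski's theorem \cite{Zworski} that the eigenvalues of $H-i\eps|x|^2$ converge to resonances in a sector. There the operator is modified. Here it is not, and all the matrices involved are real and symmetric. Real bases are also used, in a different way, in the stabilisation method \cite{HT}.

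In Section~\ref{secmatch} we reduce convergence to a condition on the trial spaces outside a ball. Section~\ref{seclayer} verifies this condition for a class of analytic differential equations. In Section~\ref{secfe} we show that the finite element equations on a geometric mesh are interpolated \emph{exactly} by an equation of that class. This is the key step, since for non-real $z$ a reflection from the coarse part of the mesh is amplified exponentially on its way back. Section~\ref{secmod} treats the half-plane. An Appendix collects the required estimates for Bessel functions.

\subsubsection*{Notation}

Throughout, $V\in C_c^\infty(\RR^d)$ is real and $H=-\Delta+V$ has domain $W^{2,2}(\RR^d)$. The open ball of radius $R$ about the origin is $B_R$, and $r=|x|$. We write
\[
\Sigma_\theta=\{z\neq0:|\arg z|<\theta\},\qquad k=\sqrt z,
\]
with principal branches. Trial spaces are finite-dimensional and \emph{real}, meaning that they have a basis of real-valued functions. A sequence of subspaces of a Hilbert space is \emph{asymptotically dense} if the distance to them from each fixed vector tends to zero. The letters $c$ and $C$ denote positive constants independent of the discretisation parameter $n$, which may change from line to line.

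\section{Second order spectra and resonances}\label{secset}

Let $\mathcal{L}\subset W^{2,2}(\RR^d)$ be a trial space. Let $Q(z)$ be the matrix, in a real basis of $\mathcal{L}$, of the bilinear form
\[
\mathfrak{q}_z(u,\tilde u)=\int_{\RR^d}(H-z)u\;(H-z)\tilde u\dd x .
\]
Then $\spec_2(H,\mathcal{L})$ is the set of zeros of $\det Q(z)$, counted according to their order. It is symmetric about the real line.

If $F(z)-I$ is a holomorphic family of compact operators, the multiplicity of an isolated point at which $F$ is not invertible is $\frac1{2\pi i}\operatorname{tr}\oint F^{-1}\mathrm{d}F$. Let $\mathsf{R}^\pm(z):L^2_{\mathrm{comp}}\to L^2_{\mathrm{loc}}$ be the continuation of $(-\Delta-z)^{-1}$ from $\pm\Im z>0$ to $\Sigma_{\pi/2}$. The \emph{resonances} of $H$ in $\Sigma_{\pi/2}$ are the points, with these multiplicities, at which $I+\mathsf{R}^+(z)V$ is not invertible in $L^2$ of a ball containing $\supp V$. They are the poles of the continued resolvent and they lie in $\Im z<0$, see \cite{DZ}. Their conjugates are obtained in the same way from $I+\mathsf{R}^-(z)V$.

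\begin{defn}
A sequence of second order spectra \emph{converges to the resonances in} $\Sigma_\theta$ if the following holds. Let $\mathcal{O}$ be an open set with compact closure in $\Sigma_\theta$, whose boundary contains no resonance and no conjugate of one. Then the number of points of the second order spectrum in $\mathcal{O}$ is eventually equal to the number of resonances and conjugate resonances in $\mathcal{O}$, all counted with multiplicity.
\end{defn}

We now describe the trial spaces. Fix an integer $p\geq3$ and $\beta>0$. For $n\in\mathbb{N}$ put
\[
q=2^{1/n},\qquad \eps=q-1,\qquad N=\lceil n^\beta\rceil ,
\]
and let $L_n$ be a power of $q$. The mesh has nodes
\[
0,\ \tfrac1n,\ \tfrac2n,\ \dots,\ 1,\ q,\ q^2,\ \dots,\ L_n .
\]
Consider the products $f(|x|)Y(x/|x|)$, where $f\in C^1[0,\infty)$ is a polynomial of degree at most $p$ between consecutive nodes and vanishes beyond $L_n$, and $Y$ is a spherical harmonic of degree $\ell\leq N$. Let $\mathcal{L}_n$ be the intersection of their span with $W^{2,2}(\RR^d)$. For $d=1$ only $\ell=0,1$ occur. Then $\beta$ plays no role and $\mathcal{L}_n$ is the usual $C^1$ finite element space on the symmetric mesh in $[-L_n,L_n]$, clamped at the ends.

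\begin{thm}\label{thmfe}
There exist $\theta\in(0,\pi/2)$ and $\beta_0>0$, depending only on $d$ and $p$, with the following property. Let $0<\beta<\beta_0$ and $L_n/n\to\infty$. Then, for every real $V\in C_c^\infty(\RR^d)$, the sets $\spec_2(H,\mathcal{L}_n)$ converge to the resonances in $\Sigma_\theta$.
\end{thm}

There are no resonances on $(0,\infty)\subset\spec(H)$, and none in $\Sigma_{\pi/2}$ if $V=0$. Hence we obtain the following.

\begin{col}
Under the hypotheses of Theorem~\ref{thmfe},
\[
\liminf_{n\to\infty}\ \operatorname{dist}\big[\lambda,\spec_2(H,\mathcal{L}_n)\big]>0\qquad\forall\lambda>0 .
\]
If $V=0$, then $\spec_2(H,\mathcal{L}_n)$ eventually avoids each compact subset of $\Sigma_\theta$.
\end{col}

For example, take $-\mathrm{d}^2/\mathrm{d}x^2$ with cubic Hermite elements, $n$ a power of $2$ and $L_n=n^2$. The trial spaces are nested, asymptotically dense in the graph norm and of dimension $O(n\log n)$. They miss the entire spectrum except possibly its endpoint.

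\begin{thm}\label{thmhalf}
Given $d$ and $R>0$, there is an asymptotically dense sequence of trial spaces $\mathcal{G}_n\subset W^{2,2}(\RR^d)$ such that, for every real $V\in C_c^\infty(B_R)$, the sets $\spec_2(H,\mathcal{G}_n)$ converge to the resonances in $\Sigma_{\pi/2}$.

The sector cannot be enlarged. For any asymptotically dense sequence of trial spaces, every limit point of the second order spectra in $\Re z<0$ is an eigenvalue of $H$.
\end{thm}

In both theorems a single sequence of trial spaces serves all the potentials concerned. This separates them from constructions which prescribe the limit set in advance, as in \cite{Shar13}.

\begin{thm}\label{thmrate}
In Theorem~\ref{thmfe} let $d=1$ and let $\zeta\in\Sigma_\theta$ be a resonance of multiplicity one. The point $z_n\in\spec_2(H,\mathcal{L}_n)$ which tends to $\zeta$ satisfies
\[
z_n=\zeta\Big(1-i\,c_p\,\eps^{1-1/p}+o\big(\eps^{1-1/p}\big)\Big),
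\]
where
\begin{equation}\label{sigma}
c_p=\frac{\Gamma(1-\frac1{2p})}{\Gamma(1+\frac1{2p})}\Big(\frac{\sigma}{4p}\Big)^{1/p},
\qquad \sigma=\frac{(p-1)!}{(2p-2)!\,\sqrt{2p-1}} .
\end{equation}
\end{thm}

Thus the leading error is a rotation which does not depend on $V$. For cubic elements $c_3\approx0.178$.

We will use two standard facts. A bilinear form $\mathfrak{q}$ on a Hilbert space of functions is called coercive if $\Re\big(\varsigma\,\mathfrak{q}(u,\bar u)\big)\geq\|u\|^2$ for some fixed $\varsigma\in\CC$.
\begin{itemize}
\item[(F1)] Let a bounded form depend continuously on $z$. Suppose that at $z_0$ it is non-degenerate and is the sum of a coercive and a compact form. Then its restrictions to an asymptotically dense sequence of trial spaces have uniformly bounded inverses, for $n$ large and $z$ near $z_0$. See \cite{HW}.
\item[(F2)] Let $F_n-I$ and $F-I$ be holomorphic families of compact operators near a closed disc. If $F_n\to F$ in norm uniformly, and $F$ is invertible on the boundary, then $F_n$ and $F$ eventually have the same total multiplicity in the disc. See \cite{GS}.
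\end{itemize}

Below, an exponent $C$ in $N^C$ depends only on $d$ and $p$. Finitely many such exponents occur and none depends on $\beta$. We choose $\beta_0$ so small that, for each of them and all large $n$,
\begin{equation}\label{conv}
N^C\leq n^{1/(4p)} .
\end{equation}

\section{Matching on a sphere}\label{secmatch}

Fix a real orthonormal basis of spherical harmonics. We call its members $Y$ \emph{channels}. The component of $u$ in a channel of degree $\ell$ is $g(r)=r^{(d-1)/2}\int u(r\omega)Y(\omega)\dd\omega$. We regard it as a function of $s=kr$, and primes denote derivatives in $s$. On this component $-\Delta-z$ acts as $k^2P$, where
\[
P=-\partial_s^2+\nu s^{-2}-1,\qquad \nu=\lambda^2-\tfrac14,\qquad\lambda=\ell+\tfrac d2-1 .
\]
The \emph{state} of a solution of $P^2g=0$ is the column vector $U=(g,g',v,v')$, where $v=Pg$. It satisfies a system
\[
U'=A(s)U,\qquad A(s)=A_\infty+\nu s^{-2}A_1,
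\]
with absolute constant matrices $A_\infty$ and $A_1$. Green's formula reads
\begin{equation}\label{green}
\int_{s_1}^{s_2}Pg\,P\psi\dd s=\big[v'\psi-v\psi'\big]_{s_1}^{s_2}.
\end{equation}

In terms of Hankel functions, let
\[
e_+=\sqrt{\pi s/2}\,H^{(1)}_\lambda(s),\qquad e_-=\sqrt{\pi s/2}\,H^{(2)}_\lambda(s),\qquad\varphi=e_++e_- .
\]
These solve $Pe=0$, and $P(se')=2e$ for any such solution. Let $\Phi(s)$ and $\Psi(s)$ be the fundamental matrices whose columns are the states of
\[
e_+,\ -ise_+',\ e_-,\ ise_-'\qquad\text{and}\qquad\varphi,\ s\varphi',\ e_+,\ se_+'
\]
respectively. The coefficients on which $\Phi$ acts are written $(a_+,b_+,a_-,b_-)$, with $a=(a_+,a_-)$ and $b=(b_+,b_-)$. Put
\[
\mathsf{J}=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad D=\diag(i+\mathsf{J},-i+\mathsf{J}),
\]
and let $G_\infty$ be the invertible map from coefficients to states given by
\begin{equation}\label{Ginf}
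g=a_++a_-,\qquad g'=i(a_+-a_-)+b_++b_-,\qquad v'\pm iv=4b_\pm .
\end{equation}
The next lemma is proved in the Appendix.

\begin{lem}\label{lembessel}
There are non-increasing functions $M=M_\ell:(0,\infty)\to[1,\infty)$ such that the following hold, uniformly in $\ell\leq N$. Let $K$ be a compact subset of $\{\Re s>0\}$.
\begin{enumerate}
\item[(a)] For $|\arg s|\leq\pi/4$ and $|s|\geq N^3$,
\[
\Phi(s)=G(s)\,e^{sD}\diag(\varsigma,\varsigma,\bar\varsigma,\bar\varsigma),\qquad G(s)=G_\infty+O(N^2/|s|),
\]
where $\varsigma$ is a constant of modulus one.
\item[(b)] Let $\mathsf{M}=\diag(M,M,M^{-1},M^{-1})$. For $s\in K\cup[1,\infty)$ the matrix $\Psi(s)\mathsf{M}(|s|)$ and its inverse are $O\big((N+|s|)^C\big)$. For $s\in K$ we have $M(|s|)\asymp M(1)|s|^{-\ell}$.
\item[(c)] The functions $M(1)s^{-\ell-(d-1)/2}\varphi(s)$ are even, entire and uniformly bounded on compact sets.
\end{enumerate}
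\end{lem}

Let $R\geq1$ be a power of $2$, so that it is a node of the mesh for all large $n$. Let $\Lin$ consist of the restrictions to $B_R$ of the members of $\mathcal{L}_n$. For $\ell\leq N$ let $\mathcal{X}_{n,\ell}\subset W^{2,2}(R,\infty)$ be trial spaces in which all Cauchy data at $R$ are attained. The \emph{glued space} $\mathcal{G}_n$ consists of those $u\in W^{2,2}(\RR^d)$ which involve only degrees $\ell\leq N$, restrict to $\Lin$ in $B_R$, and have their components in $\mathcal{X}_{n,\ell}$ for $r>R$. The space $\mathcal{L}_n$ is itself of this form.

Assume $\supp V\subset B_R$ and let $\qin$ be the part of $\mathfrak{q}_z$ which comes from $B_R$. Guided by \eqref{green}, we call $g\in\mathcal{X}_{n,\ell}$ an \emph{exterior discrete solution} if there are numbers $v,v'$ such that
\begin{equation}\label{extstate}
\int_{kR}^{k\infty}Pg\,P\psi\dd s=v\psi'(kR)-v'\psi(kR)\qquad\forall\psi\in\mathcal{X}_{n,\ell}.
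\end{equation}
We call $u\in\Lin$ an \emph{interior discrete solution} if there are numbers $v_Y,v_Y'$ such that
\begin{equation}\label{intstate}
k^{-3}\qin(u,\tilde u)=\sum_Y\big(v_Y'\psi_Y(kR)-v_Y\psi_Y'(kR)\big)\qquad\forall\tilde u\in\Lin ,
\end{equation}
where the $\psi_Y$ are the components of $\tilde u$. In both cases the state in a channel is $(g(kR),g'(kR),v,v')$. The null vectors of $Q(z)$ correspond to interior and exterior discrete solutions with equal states.

\begin{defn}\label{deftrans}
The spaces $\mathcal{X}_{n,\ell}$ are \emph{transparent in} $\Sigma_\theta$ if there are holomorphic functions $\gamma=\gamma_n(z)$ such that the following hold for large $n$, uniformly in $\ell\leq N$ and locally uniformly in $z\in\Sigma_\theta$. Firstly, $n^{-1}\leq|\gamma|\to0$. Secondly, exterior discrete solutions are determined by their states, and these states form a plane
\begin{equation}\label{trans}
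\big(I+o(n^{-1/4}\gamma)\big)\,\Phi(kR)\,\{b=-\gamma\Theta a\},\qquad\Theta=I+o(1)\in\CC^{2\times2}.
\end{equation}
\end{defn}

Roughly, the outgoing and the incoming wave are both damped at the small rate $\gamma$, and neither is reflected into the other. The condition does not involve $V$.

\begin{thm}\label{thmmatch}
Let $\theta\leq\pi/2$. If the spaces $\mathcal{X}_{n,\ell}$ are transparent in $\Sigma_\theta$ and $\supp V\subset B_R$, then $\spec_2(H,\mathcal{G}_n)$ converges to the resonances in $\Sigma_\theta$.
\end{thm}

\begin{proof}
By compactness and conjugation symmetry, it suffices to count the zeros of $\det Q$ in all small discs about a point $z_0\in\Sigma_\theta$ with $\Im z_0\geq0$. On such a disc $I+\mathsf{R}^+V$ is invertible. All estimates below are uniform on the disc. Let $\ell^2$ be the space of square summable sequences indexed by all channels, $\Pi$ the projection onto degrees $\ell\leq N$, and $N_*$ its rank in $\ell^2$.

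\smallskip
\emph{Step 1: the exterior.} Let $w=M(1)(kR)^{-\ell}$, regarded also as a diagonal operator. By Lemma~\ref{lembessel}(b), $w^{-1}$ is bounded. In each channel we write states as
\begin{equation}\label{coord}
U=\Psi(kR)\,\big(wf_0,\ -i\gamma wf_1,\ w^{-1}c_0,\ -i\gamma w^{-1}c_1\big).
\end{equation}
By the same lemma, the holomorphic map $(f,c)\mapsto U$ is $O(N^C)$ and its inverse is $O(N^C/\gamma)$. Hence the first factor in \eqref{trans} becomes $I+o(1)$ in these coordinates. The relation $b=-\gamma\Theta a$ becomes
\begin{equation}\label{extrel}
\begin{bmatrix}f_1+w^{-2}c_1\\-f_1\end{bmatrix}=-\Theta\begin{bmatrix}f_0+w^{-2}c_0\\f_0\end{bmatrix}.
\end{equation}
Therefore the exterior states form a graph $f=\mathcal{M}_nc$, where
\[
\|\mathcal{M}_n-\Pi\mathcal{M}\|\to0,\qquad\mathcal{M}(c_0,c_1)=-\tfrac12w^{-2}(c_0+c_1,\,c_0+c_1).
\]

\smallskip
\emph{Step 2: exact interior solutions.} Choose $R'<R$ with $\supp V\subset B_{R'}$ and put
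\[
\mathcal{W}f=\sum_Yf_Y\,r^{(1-d)/2}\varphi(kr)\,Y .
\]
By Lemma~\ref{lembessel}(c), $wr^{(1-d)/2}\varphi(kr)Y$ is the harmonic polynomial $(r/R)^\ell Y$ times a function whose derivatives are bounded uniformly in $\ell$. Hence $\mathcal{W}w$ and $(k\partial_k\mathcal{W})w$ are bounded from $\ell^2$ to $C^j(\overline{B}_{R'})$ for every $j$. On the range of $\Pi$, their norms as maps into $C^4(\overline{B}_R)$ are $O(N^C)$.

On components, $\mathsf{R}^\pm$ has kernel $\pm\frac i{2k}\varphi(kr_<)e_\pm(kr_>)$. The function
\[
u_f=\mathcal{W}f-\mathsf{R}^+V(I+\mathsf{R}^+V)^{-1}\mathcal{W}f
\]
solves $(H-z)u_f=0$. For $r>R'$ its components are $f_Y\varphi+(\mathsf{T}f)_Ye_+$, where
\[
\mathsf{T}=-\tfrac i{2k}\mathcal{W}^{\top}V(I+\mathsf{R}^+V)^{-1}\mathcal{W}
\]
and $\top$ denotes transposition. The operators $\hat{\mathsf{T}}=w\mathsf{T}w$ and $\hat{\mathsf{T}}_1=w(k\partial_k\mathsf{T})w$ are compact in $\ell^2$ and holomorphic in $z$. For $f_0,f_1$ in the range of $\Pi$, the function
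\[
u=u_{wf_0}-i\gamma\,(k\partial_ku_f)\big|_{f=wf_1}
\]
solves $(H-z)^2u=0$. In degrees $\ell\leq N$ its state has coordinates $f_0$, $f_1$ and
\begin{equation}\label{intrel}
c_0=\Pi\big(\hat{\mathsf{T}}f_0-i\gamma\hat{\mathsf{T}}_1f_1\big),\qquad c_1=\Pi\hat{\mathsf{T}}f_1 .
\end{equation}
The part of $u$ which comes from the first term of $u_f$ involves only degrees $\ell\leq N$. By elliptic regularity the remaining part is $O(|f|)$ in every $C^j(\overline{B}_R)$. As $N\geq n^\beta$, it follows that
\begin{equation}\label{reg}
\|u\|_{C^4(\overline{B}_R)}=O(N^C)|f|,\qquad\|u-\Pi u\|_{W^{2,2}(B_R)}=O(n^{-2})|f| .
\end{equation}

\smallskip
\emph{Step 3: discrete interior solutions.} For smooth $u$, let $\mathcal{I}_nu$ be obtained from $\Pi u$ by cubic Hermite interpolation of each coefficient $\int u(r\omega)Y(\omega)\dd\omega$. The $j$th derivative of the interpolation error is $O(n^{-2}r^{2-j})\|u\|_{C^4}$ for $j=0,1,2$. Hence $\mathcal{I}_nu\in\Lin$, it has the same Cauchy data as $\Pi u$ at $r=R$, and
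\begin{equation}\label{interp}
\|\Pi u-\mathcal{I}_nu\|_{W^{2,2}(B_R)}=O(n^{-2}N^C)\|u\|_{C^4(\overline{B}_R)} .
\end{equation}

Let $X_0=W^{2,2}_0(B_R)$ if $z_0$ is real, and $X_0=W^{2,2}(B_R)\cap W^{1,2}_0(B_R)$ otherwise. On $X_0$ the form $\qin$ is coercive plus compact. It is non-degenerate at $z_0$. In the first case this is because $H$ has no positive eigenvalues, and in the second because $H-z_0:X_0\to L^2(B_R)$ is bijective. By \eqref{interp} the spaces $X_0\cap\Lin$ are asymptotically dense in $X_0$, so (F1) applies.

Suppose that an interior discrete solution has $(g,g')=0$ in every channel in the first case, or $(g,v)=0$ in the second. Then it lies in $X_0$, and \eqref{intstate} vanishes for $\tilde u\in X_0\cap\Lin$. By (F1) the solution is zero. So interior discrete solutions are determined by their states and form a space of dimension at most $2N_*$. Counting equations shows that the dimension is exactly $2N_*$.

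Now take $u$ from Step~2. Choose $u_n\in\mathcal{I}_nu+(X_0\cap\Lin)$ such that $\qin(u_n-u,\cdot)$ vanishes on $X_0\cap\Lin$. Since $\qin(u,\cdot)$ vanishes on $W_0^{2,2}(B_R)$, the function $u_n$ is a discrete solution. By (F1), \eqref{reg} and \eqref{interp},
\[
\|u_n-u\|_{W^{2,2}(B_R)}=O(n^{-2}N^C)|f| .
\]
The states of $u_n$ and $u$ in degrees $\ell\leq N$ then differ by $O(n^{-2}N^C)|f|$. For $(g,g')$ this is the trace theorem. For $(v,v')$, test \eqref{intstate}, which $u$ also satisfies, with $r^2Y$ and $r^3Y$. In the coordinates \eqref{coord} the difference is
\begin{equation}\label{interr}
O(n^{-2}N^C/\gamma)|f|=o(1)|f| .
\end{equation}
Thus the interior states form a graph $c=\mathcal{T}_nf$. By \eqref{intrel} and compactness, $\mathcal{T}_n\to\mathcal{T}=\hat{\mathsf{T}}\oplus\hat{\mathsf{T}}$ in norm, when $\mathcal{T}_n$ is extended by zero.

\smallskip
\emph{Step 4: counting.} On $\Lin\oplus\bigoplus_Y\mathcal{X}_{n,\ell}$ consider the square system formed by
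\begin{enumerate}
\item[(i)] the vanishing of the interior and exterior forms on test functions with zero Cauchy data at $R$;
\item[(ii)] the equality of the two states.
\end{enumerate}
In (ii) we define $(v,v')$ for arbitrary trial functions by inserting in \eqref{extstate} and \eqref{intstate} two fixed test functions per channel, with the same independent Cauchy data on both sides.

Eliminating a holomorphic subsystem of full rank changes a determinant by a non-vanishing holomorphic factor. If we eliminate the equations for $(g,g')$ in (ii), what remains is $Q(z)$, up to invertible row operations. The equations (i) also have full rank, since their solution space has the least possible dimension $4N_*$. In particular $\mathcal{M}_n$ and $\mathcal{T}_n$ are holomorphic. If we eliminate (i), what remains is $f=\mathcal{M}_nc$, $c=\mathcal{T}_nf$. Hence $\det Q$ and $\det(I-\mathcal{M}_n\mathcal{T}_n)$ have the same zeros, with the same orders.

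Now $I-\mathcal{M}_n\mathcal{T}_n\to I-\mathcal{M}\mathcal{T}$ in norm. In the variables $f_0\pm f_1$ the limit is $(I+w^{-2}\hat{\mathsf{T}})\oplus I$. Define bounded operators between $\ell^2$ and $L^2(B_{R'})$ by
\[
F_1=\mathcal{W}w,\qquad F_2=-\tfrac i{2k}w^{-1}\mathcal{W}^\top V(I+\mathsf{R}^+V)^{-1}.
\]
Since $\mathsf{R}^+-\mathsf{R}^-=\frac i{2k}\mathcal{W}\mathcal{W}^\top$,
\[
I+w^{-2}\hat{\mathsf{T}}=I+F_2F_1,\qquad I+\mathsf{R}^-V=(I+F_1F_2)(I+\mathsf{R}^+V).
\]
The families $I+F_2F_1$ and $I+F_1F_2$ are the two Schur complements of one block operator, so they have the same multiplicities. These are therefore the multiplicities of the conjugate resonances. The conclusion follows from (F2).
\end{proof}

\section{Weakly absorbing layers}\label{seclayer}

We now show that \eqref{trans} arises from analytic perturbations
\begin{equation}\label{pert}
U'=\big(A(s)+E(s)\big)U
\end{equation}
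which grow like a power of $\eps s$. Fix $0<m\leq p-1$, $K_0\geq1$ and $\rho_1>0$. In this section $\eps=\eps_n$ is any positive sequence with
\[
\eta:=\eps^{m/(m+1)}\leq n^{-1/2}.
\]
We assume that $\ell\leq N$, that $E$ is holomorphic for $\Re s>0$ and $4/N<|s|<\rho_1/\eps$, and that there
\begin{equation}\label{hypE}
\big\|E(s)-(\eps s)^{2m}E_0\big\|\leq K_0|\eps s|^{2m}\big(|\eps s|+N^C/|s|\big),\qquad\|E_0\|\leq K_0 .
\end{equation}
We also assume that the $(b_+,a_+)$ and $(b_-,a_-)$ entries of $G_\infty^{-1}E_0G_\infty$ are both equal to $\mu^2$, where $\Re\mu\geq1/K_0$. Put
\begin{equation}\label{gamma}
\alpha=\frac1{2m+2},\qquad\gamma=\frac{\Gamma(1-\alpha)}{\Gamma(1+\alpha)}(\alpha\mu)^{2\alpha}\eta,\qquad\delta=N^C\eps^{2m}.
\end{equation}
Since $\eps^{2m}\leq\eta^2$, \eqref{conv} gives $\delta=o(n^{-1/4}\gamma)$.

The only information needed from the far end of the layer is an inequality for the flux
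\[
\mathcal{F}(U)=v\,\overline{g'}-v'\,\overline g .
\]

\begin{lem}\label{lemlayer}
There are $\rho\in(0,\rho_1/5)$ and $\vartheta>0$, depending only on $m$, $K_0$ and $\rho_1$, with the following property. Let $\rho\leq\eps|s_1|\leq2\rho$ and $|\arg s_1|\leq\vartheta$. Let $\Lambda$ be a space of solutions of \eqref{pert}, of dimension at least two, such that
\begin{equation}\label{flux}
\Re\big(\bar\mu\,\mathcal{F}(U(s_1))\big)\geq-\vartheta|U(s_1)|^2\qquad\forall U\in\Lambda .
\end{equation}
Then $\dim\Lambda=2$ for large $n$. For $s$ in any fixed compact subset of $\{\Re s>0\}$,
\[
\{U(s):U\in\Lambda\}=\big(I+O(\delta)\big)\,\Phi(s)\,\{b=-\gamma\Theta a\},
\]
where $\Theta=\diag(\Theta_+,\Theta_-)+O(\delta/\eta)$ and $\Theta_\pm\to1$. The estimates are uniform over all data which satisfy the hypotheses.
\end{lem}

\begin{proof}
Steps 1 and 5 are quantitative versions of classical arguments, namely block diagonalisation in a complex domain \cite{Wasow} and Levinson's theorem \cite{Levinson}.

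\smallskip
\emph{Step 1: separating the two directions.} Let $s_0\geq N^3$ be a fixed power of $N$, so large that the last term in \eqref{hypE} tends to zero for $|s|\geq s_0$. By \eqref{conv}, $\eta s_0\to0$. Let $\Diamond$ be the closed square with vertices $s_0$, $s_0+2X$ and $s_0+X\pm iX$, where $X=2\rho/\eps$. It contains $s_1$ if $\vartheta$ is small. In $\Diamond$ the vector $y=G^{-1}U=(y_+,y_-)$ satisfies
\[
y'=(D+\hat E)y,\qquad\hat E=(\eps s)^{2m}\big\{G_\infty^{-1}E_0G_\infty+O(|\eps s|)+o(1)\big\}.
\]
The graph $y_-=\Xi y_+$ is invariant if
\[
\Xi'=-2i\Xi+[\mathsf{J},\Xi]+\hat E_{-+}+\hat E_{--}\Xi-\Xi\hat E_{++}-\Xi\hat E_{+-}\Xi .
\]
Convert this into an integral equation along the segment from the top vertex to $s$. At a point $t$ of that segment, the kernel generated by the first two terms is bounded by $C(1+|s-t|)^2e^{-\sqrt2|s-t|}$, and $|t|\leq|s|(1+|s-t|)$. For small $\rho$ we obtain a contraction in a ball of holomorphic functions, for the norm $\sup_\Diamond|\eps s|^{-2m}\|\Xi(s)\|$. Starting from the bottom vertex gives likewise an invariant graph over $y_-$.

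Hence a holomorphic substitution $y=(I+O(|\eps s|^{2m}))\tilde y$ decouples the system exactly. Write $\tilde y_\pm=e^{\pm i(s-s_1)}(a_\pm,b_\pm)$ and $\omega=\mu(\eps s)^m$. For either sign, which we omit in Steps 2 and 3,
\begin{equation}\label{two}
\begin{gathered}
\begin{bmatrix}a\\b\end{bmatrix}'=(\mathsf{J}+F)\begin{bmatrix}a\\b\end{bmatrix},\qquad F=O(|\omega|^2),\\
F_{21}=\omega^2\big(1+O(|\eps s|^{m'})+o(1)\big),\qquad m'=\min\{1,m\}.
\end{gathered}
\end{equation}

\smallskip
\emph{Step 2: recessive and dominant solutions.} Put $\xi=a-b/\omega$ and $\chi=a+b/\omega$. Since $|s\omega|=|\mu||\eta s|^{m+1}$, \eqref{two} gives
\[
|\xi'+\omega\xi|+|\chi'-\omega\chi|\leq C\big(\rho^{m'}+|\eta s|^{-m-1}+o(1)\big)\,|\omega|\,(|\xi|+|\chi|).
\]
Fix a small $\tau>0$, depending only on $K_0$. Take $\rho$ small and $t_0$ large, so that the right side is at most $\tau^2|\omega|(|\xi|+|\chi|)$ for $|\eta s|\geq t_0$. Let $s_*$ be the point of the segment $[s_0,s_1]$ with $|\eta s_*|=t_0$. Note that $\eps s_*\to0$.

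For small $\vartheta$ we have $\Re(\omega\dd s)\geq c|\omega\dd s|$ along this segment. Consequently, on $[s_*,s_1]$ the cone $|\chi|\leq\tau|\xi|$ is invariant when moving towards $s_*$, and inside it $\log|\xi|$ then increases at a rate at least $c|\omega|/2$. Similarly the cone $|\xi|\leq\tau|\chi|$ is invariant when moving towards $s_1$, and inside it $|\chi|$ then increases.

Call the solution with $(\xi,\chi)(s_1)=(1,0)$ \emph{recessive}. It stays in the first cone and
\begin{equation}\label{growth}
|\xi(s_*)|\geq\exp(c\rho^{m+1}/\eps).
\end{equation}
Call the solution with $\xi(s_*)=0$ and $\chi(s_1)=1$ \emph{dominant}. It stays in the second cone and $|\chi(s_*)|\leq1$.

\smallskip
\emph{Step 3: the scaling limit.} Use the variable $t=\eta s$ and the unknowns $(a,b/\eta)$. Since $\omega=\eta\mu t^m$, the coefficients of \eqref{two} are bounded for bounded $t$, and differ by $o(1)$ from those of
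\[
\partial_t^2a=\mu^2t^{2m}a .
\]
In particular the dominant solution is $O(1)$ at $s_0$.

Divide the recessive solution by $\xi(s_*)$. Along a subsequence, $\mu$ and the direction of the segment converge, and the quotient converges locally uniformly to a non-zero solution of the limit equation on a ray from $0$. This solution is bounded, by Step~2, and $\Re(\mu t^{m+1})>0$ on the ray. So it is a multiple of $\sqrt t\,K_\alpha(2\alpha\mu t^{m+1})$, where $K_\alpha$ is the modified Bessel function. Near $t=0$ the latter is proportional to
\[
1-\frac{\Gamma(1-\alpha)}{\Gamma(1+\alpha)}(\alpha\mu)^{2\alpha}\,t+O(t^{2m+2}).
\]
This applies to every sequence of admissible data. Hence, uniformly, the recessive solution satisfies
\begin{equation}\label{rec}
b(s_0)=-\gamma(1+o(1))\,a(s_0),\qquad|a(s_0)|\geq c\exp(c\rho^{m+1}/\eps).
\end{equation}

\smallskip
\emph{Step 4: the dominant solutions do not contribute.} By \eqref{Ginf},
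\[
\mathcal{F}\big(G_\infty(a_+,b_+,a_-,b_-)\big)=-4(b_+\bar a_++b_-\bar a_-)+O(|b|^2).
\]
A combination of the two dominant solutions has $b_\pm=\omega a_\pm(1+O(\tau))$ at $s_1$. There $U=(G_\infty+O(|\omega|^2)+o(1))\tilde y$ and $\bar\mu\omega=|\mu|^2(\eps s_1)^m$. So such a combination satisfies
\[
\Re\big(\bar\mu\,\mathcal{F}(U(s_1))\big)\leq-c\rho^m|U(s_1)|^2 .
\]
Take $\vartheta<c\rho^m/2$. By \eqref{flux}, the angle at $s_1$ between $\Lambda$ and the dominant plane is bounded below independently of $n$. Hence $\dim\Lambda=2$, and $\Lambda$ is spanned by the two recessive solutions, each modified by a bounded combination of the dominant ones.

The factors $e^{\pm i(s_0-s_1)}$ have modulus at most $e^{2\rho\vartheta/\eps}$. Decrease $\vartheta$ so that $8\rho\vartheta$ is less than the constant $c\rho^{m+1}$ in \eqref{rec}. Then the relative contribution of the dominant solutions at $s_0$ is $O(e^{-c/\eps})$. Now undo the substitution of Step~1 and apply Lemma~\ref{lembessel}(a). As $s_0$ is real and $\gamma s_0\to0$, we find
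\begin{equation}\label{ats0}
\{U(s_0):U\in\Lambda\}=\Phi(s_0)\{b=-\gamma\Theta a\},
\end{equation}
with $\Theta$ of the stated form.

\smallskip
\emph{Step 5: passing the centrifugal barrier.} Join $s_0$ to $|s|$ along the real axis, and then to $s$ along a circular arc. On this path $M(|\cdot|)$ is monotone, and $\hat\Psi=\Psi\mathsf{M}$ and its inverse are $O(N^C)$. The matrix $\hat\Psi(I+Z)\mathsf{M}^{-1}$ solves \eqref{pert} provided that
\[
Z_{ij}(t)=\int^t\frac{\mathsf{M}_{ii}(|t'|)\,\mathsf{M}_{jj}(|t|)}{\mathsf{M}_{jj}(|t'|)\,\mathsf{M}_{ii}(|t|)}\Big[\hat\Psi^{-1}E\hat\Psi\,(I+Z)\Big]_{ij}(t')\dd t' .
\]
For each entry, start the integral at the end of the path which makes the fraction at most one. The integral of $\|\hat\Psi^{-1}E\hat\Psi\|$ over the path is $O(\delta)$, so there is a solution $Z=O(\delta)$. Thus \eqref{pert} has a fundamental matrix of the form $(I+O(\delta))\Phi$ along the whole path.

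At $s_0$ we have $\Phi^{\pm1}=O(s_0)$. Expressing \eqref{ats0} through the new fundamental matrix therefore changes $\Theta$ by $O(\delta/\eta)$ only. Evaluation at $s$ completes the proof.
\end{proof}

\section{Finite elements on geometric meshes}\label{secfe}

We return to $\eps=q-1$ and put $m=p-1$. In the variable $s$, an element of the geometric mesh is a segment $[s,qs]$. Parametrise it as $s+hx$, with $h=\eps s$ and $0\leq x\leq1$, and write functions on it as $g=(1+\eps x)^{(d-1)/2}f(x)$. The \emph{element space} consists of those $g$ for which $f$ is a polynomial of degree at most $p$. We have
\begin{equation}\label{elem}
h^2Pg=-(1+\eps x)^{\frac{d-1}2}\Big\{f_{xx}+h^2f+\frac{(d-1)\eps}{1+\eps x}f_x-\frac{\ell(\ell+d-2)\eps^2}{(1+\eps x)^2}f\Big\}.
\end{equation}
Let $\mathfrak{b}(g,\psi)=\int_s^{qs}Pg\,P\psi$. Two states at $s$ and $qs$ are \emph{linked} if there is $g$ in the element space, with the given Cauchy data at both ends, such that
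\begin{equation}\label{link}
\mathfrak{b}(g,\psi)=[v'\psi-v\psi']_s^{qs}
\end{equation}
for every $\psi$ in the element space. This makes sense for all complex $s\neq0$.

Let $T_0(s)$ be the propagator of $U'=AU$ from $s$ to $qs$. Let $l(U)$ be the first component of $A_\infty^{p+1}U$. With $\sigma$ as in \eqref{sigma}, define a constant matrix $E_0$ by
\begin{gather*}
\Omega(E_0U,\tilde U)=\sigma^2\,l(U)\,l(\tilde U),\\
\text{where}\qquad\Omega(U,\tilde U)=v'\tilde g-v\tilde g'-\tilde v'g+\tilde vg' .
\end{gather*}
For $U_\pm=(1,\pm i,0,0)$ we have $l(U_\pm)=(\pm i)^{p+1}$, and \eqref{Ginf} gives $4b_\pm=\Omega(U,U_\mp)$. Hence both $(b_\pm,a_\pm)$ entries of $G_\infty^{-1}E_0G_\infty$ equal $\mu^2$, where
\begin{equation}\label{mu}
\mu=\sigma/2 .
\end{equation}

\begin{lem}\label{lemT}
There is $\rho_0>0$ such that the following holds for large $n$, $\ell\leq N$ and $1/N\leq|s|\leq\rho_0/\eps$. Each state $U$ at $s$ is linked, by a unique $g$, to a unique state $T(s)U$ at $qs$. The matrix $T(s)$ is holomorphic and invertible, and
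\begin{equation}\label{TT0}
T(s)-T_0(s)=(\eps s)^{2m+1}\big\{E_0+O\big(|\eps s|+N^C/|s|\big)\big\}.
\end{equation}
The constants depend only on $d$ and $p$.
\end{lem}

\begin{proof}
Norms in this proof are those of $W^{2,2}(0,1)$. By \eqref{elem},
\begin{equation}\label{bform}
h^3\mathfrak{b}(g,\tilde g)=\int_0^1f_{xx}\tilde f_{xx}\dd x+O(|h|+\eps N)\|f\|\|\tilde f\| .
\end{equation}
The first term pairs non-degenerately the polynomials with zero Cauchy data at $0$ and those with zero Cauchy data at $1$, because their second derivatives range over the same space. So for small $\rho_0$, the state $U$ and the equations \eqref{link} for $\psi$ with zero Cauchy data at $qs$ determine $g$. The two remaining equations determine $(v,v')$ at $qs$. Everything depends holomorphically on $s$.

Let $\pi$ be the orthogonal projection of $L^2(0,1)$ onto polynomials of degree at most $p-2$. Let $\mathcal{I}f$ be the polynomial with $(\mathcal{I}f)_{xx}=\pi f_{xx}$ which has the Cauchy data of $f$ at $0$. Since $p\geq3$, it also has the Cauchy data of $f$ at $1$. We use the same symbol for the induced operation on $g$.

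Let $g_0$ and $\tilde g$ be the solutions of $P^2g=0$ with states $U$ and $\tilde U$ at $s$. By \eqref{green}, $\mathfrak{b}(g-g_0,\psi)=0$ for all $\psi$ in the element space with zero Cauchy data at $qs$. Then \eqref{bform} gives
\begin{equation}\label{quasi}
\|f-\mathcal{I}f_0\|=O(|h|+\eps N)\|f_0-\mathcal{I}f_0\| .
\end{equation}
By \eqref{link} and \eqref{green},
\[
\Omega(TU,T_0\tilde U)-\Omega(U,\tilde U)=\mathfrak{b}(g,\mathcal{I}\tilde g)-\mathfrak{b}(\tilde g,g).
\]
Moreover $T_0$ preserves $\Omega$, and $\mathfrak{b}(g_0,\mathcal{I}\tilde g-\tilde g)=0$. Therefore
\begin{equation}\label{sympl}
\Omega\big((T-T_0)U,T_0\tilde U\big)=\mathfrak{b}(g-g_0,\mathcal{I}\tilde g-\tilde g).
\end{equation}

The differential equation yields, uniformly on $[0,1]$,
\[
\partial_x^{p+1}f_0=h^{p+1}\big\{l(U)+O(|h|+N^C/|s|)|U|\big\}.
\]
By Taylor's formula,
\[
(1-\pi)f_{0,xx}=h^{p+1}\Big\{l(U)(1-\pi)\frac{x^m}{m!}+O(|h|+N^C/|s|)|U|\Big\},
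\]
and likewise for $\tilde f$. The function $(1-\pi)x^m/m!$ is a multiple of a Legendre polynomial and has $L^2$ norm $\sigma$. Insert this, \eqref{bform} and \eqref{quasi} in \eqref{sympl}. Since $T_0=I+O(|h|+\eps N^C)$ and $\eps\leq\rho_0/|s|$, we obtain \eqref{TT0}. In particular $T=I+O(|h|+\eps N^C)$ is invertible.
\end{proof}

Backward error analysis approximates an analytic near-identity map by a flow, up to an exponentially small error \cite{BG}. On a geometric mesh no error is needed. The reason is that integration over one element multiplies each Laurent coefficient by a positive number. An exact correspondence between $q$-difference and differential equations is known in the $p$-adic setting \cite{Pulita}.

\begin{lem}\label{lemexact}
There are $\rho_1$ and $K_0$, depending only on $d$ and $p$, such that the following holds for large $n$ and $\ell\leq N$. There is a holomorphic $E$ on the annulus $4/N<|s|<\rho_1/\eps$, satisfying \eqref{hypE}, for which the propagator of \eqref{pert} from $s$ to $qs$ equals $T(s)$ whenever both points lie in the annulus.
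\end{lem}

\begin{proof}
For a matrix Laurent series $F=\sum F_js^j$ put $\|F\|_t=\sum\|F_j\|t^j$. The operation $\mathcal{S}F(s)=\int_s^{qs}F$ is a bijection of formal Laurent series, since
\[
\mathcal{S}s^j=\varrho_js^{j+1},\qquad\varrho_j=\int_1^qx^j\dd x>0 .
\]
We have $\varrho_j\geq\eps$ for $j\geq0$ and $\varrho_j\geq\eps q^j$ for $j<0$. Hence
\begin{equation}\label{Sinv}
\|F\|_t\leq\frac2{\eps t}\big(\|\mathcal{S}F\|_t+\|\mathcal{S}F\|_{t/q}\big).
\end{equation}
The propagator of $U'=BU$ from $s$ to $qs$ is $I+\sum_{j\geq1}\mathcal{D}_j(B,\dots,B)$, where
\[
\mathcal{D}_j(B_1,\dots,B_j)=s^j\int_{1<x_j<\dots<x_1<q}B_1(sx_1)\cdots B_j(sx_j)\dd x .
\]
For monomials, the integral over the simplex is positive and at most that over the cube. Therefore
\begin{equation}\label{dyson}
\|\mathcal{D}_j(B_1,\dots,B_j)\|_t\leq\|\mathcal{S}B_1\|_t\cdots\|\mathcal{S}B_j\|_t .
\end{equation}

Take $F=\mathcal{S}E$ as the unknown. We have to solve $F=T-T_0-\mathcal{R}(F)$, where
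\[
\mathcal{R}(F)=\sum_{j\geq2}\big\{\mathcal{D}_j(A+E,\dots,A+E)-\mathcal{D}_j(A,\dots,A)\big\}.
\]
Let $2/N\leq t\leq\rho_0/(2\eps)$. Cauchy's estimates on the circles of radii $t/2$ and $2t$ show that \eqref{TT0} also holds in the norm $\|\cdot\|_t$, with $t$ in place of $|s|$. In particular
\[
\kappa(t):=\|\mathcal{S}A\|_t+2\|T-T_0\|_t\leq C(\eps t+\eps N^C),
\]
which is small after decreasing $\rho_0$. Consider the set of $F$ with $\|F\|_t\leq2\|T-T_0\|_t$ for all these $t$. By \eqref{dyson}, on this set $\mathcal{R}$ has Lipschitz constant at most $\sum_{j\geq2}j\kappa(t)^{j-1}=O(\kappa(t))$ in the norm $\|\cdot\|_t$. Also $\mathcal{R}(0)=0$. Iteration from $F=0$ therefore converges in all these norms at once, to a solution with
\[
\|F-(T-T_0)\|_t\leq C\kappa(t)\|T-T_0\|_t .
\]
It follows that
\[
\|F-(\eps s)^{2m+1}E_0\|_t\leq C(\eps t)^{2m+1}(\eps t+N^C/t).
\]
Finally $\mathcal{S}^{-1}(\eps s)^{2m+1}=(1+O(\eps))(\eps s)^{2m}$. So \eqref{Sinv} shows that $E=\mathcal{S}^{-1}F$ converges and satisfies \eqref{hypE}, with $\rho_1=\rho_0/2$.
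\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmfe}]
Let $\rho$ and $\vartheta$ be given by Lemma~\ref{lemlayer} for the equation of Lemma~\ref{lemexact}, with $\mu$ as in \eqref{mu}. They depend only on $d$ and $p$. Take a power $R\geq1$ of $2$ with $\supp V\subset B_R$, and let $\mathcal{X}_{n,\ell}$ be the exterior parts of $\mathcal{L}_n$. By Theorem~\ref{thmmatch}, it suffices to prove that they are transparent in a sector which depends only on $d$ and $p$.

Let $z$ range over a compact subset of $\Sigma_\theta$. Let $r_1$ be the first node with $\eps|k|r_1\geq\rho$, and $s_1=kr_1$. As $L_n/n\to\infty$, we have $R<r_1<L_n$ for large $n$. An exterior discrete solution $g$ has a state at each node in $[R,r_1]$, defined by \eqref{extstate} with that node in place of $R$. States at consecutive nodes are linked. By Lemma~\ref{lemexact} they are the values of a single solution $U$ of \eqref{pert}. Let $\Lambda$ be the space of the solutions which arise in this way.

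Beyond $r_1$ the elements are coarse enough to make the form coercive. Indeed $\partial_x^2$ is nilpotent on polynomials of degree at most $p$, so on these $\|f_{xx}+h^2f\|_{L^2}\geq ch^2\|f\|_{L^2}$ for all real $h\geq\rho$, with $c$ depending only on $\rho$ and $p$. Write $H_\nu=-\partial_r^2+\nu r^{-2}$. Apply \eqref{elem} with $|k|$ in place of $k$ and sum over the elements. For large $n$ this gives
\begin{equation}\label{coarse}
\|(H_\nu-|z|)g\|\geq c|z|\,\|g\|\qquad\text{in }L^2(r_1,\infty).
\end{equation}
Now use the test function $\psi(r)=\overline{g(r)}$, for which $\psi'=(\bar k/k)\overline{g'}$. Since $\big|z-|z|\big|\leq\theta|z|$, \eqref{coarse} yields
\begin{align*}
\mathcal{F}(U(s_1))+O(\theta)|U(s_1)|^2&=k^{-3}\int_{r_1}^\infty(H_\nu-z)g\;(H_\nu-z)\bar g\dd r\\
&=|k|^{-3}\big(1+O(\theta)\big)\|(H_\nu-|z|)g\|^2 .
\end{align*}
The constants depend only on $d$ and $p$. So \eqref{flux} holds if $\theta$ is small in terms of $d$ and $p$.

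The same identity shows that $U(s_1)=0$ forces $g=0$ beyond $r_1$, and then everywhere by Lemma~\ref{lemT}. Hence $g$ is determined by its state at $R$. Counting equations gives $\dim\Lambda\geq2$. Lemma~\ref{lemlayer} at $s=kR$ now gives \eqref{trans}, where
\[
\gamma=c_p\,\eps^{1-1/p}
\]
by \eqref{gamma} and \eqref{mu}. In particular $n^{-1}\leq\gamma\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmrate}]
We revisit the proof of Theorem~\ref{thmmatch} near $z_0=\bar\zeta$. For $d=1$ the two channels have the same exterior problem, and their functions $e_\pm$ differ only by unimodular constants. So the numbers $\Theta_\pm$ of Lemma~\ref{lemlayer} can be taken to be the same in both. Since $\gamma^2\asymp n^{-2+2/p}$, \eqref{conv} shows that the errors $O(N^C\delta/\gamma)$ and \eqref{interr} are $o(\gamma)$.

At $z=\bar z_n$ there is therefore a non-zero vector which satisfies \eqref{intrel} and \eqref{extrel}, with $\Theta=\diag(\Theta_+,\Theta_-)$, up to a relative error $o(\gamma)$. The weight $w$ is now a fixed invertible $2\times2$ matrix function, which we absorb in $f$. With $S=I+\mathsf{T}$ the relations become
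\[
f_1=\Theta_-f_0+o(\gamma)|f|,\qquad Sf_1+\Theta_+\big(Sf_0-i\gamma(k\partial_kS)f_1\big)=o(\gamma)|f| .
\]
Eliminate $f_1$, divide by $\Theta_++\Theta_-\to2$ and use $k\partial_k=2z\partial_z$. We obtain
\[
(S-i\gamma z\partial_zS)f_0=o(\gamma)|f_0|,\qquad f_0\neq0 .
\]
Hence $\det S\big(\bar z_n(1-i\gamma)\big)=o(\gamma)$. By Step~4 of that proof, $\det S$ has a simple zero at $\bar\zeta$. So $\bar z_n(1-i\gamma)=\bar\zeta+o(\gamma)$, and conjugation gives the result.
\end{proof}

\section{Modulated trial spaces}\label{secmod}

For a wider sector we need a layer with a smaller exponent $m$. We first add a term $(\eps r)^{2m}$ to the exterior form, and then produce it from the unmodified form by a small rapid modulation of the trial functions. The modulation is a concrete counterpart of the dilation in \cite[Proposition~2.1]{Shar13}. For $m=1$ the resulting free pencil on the line is a Fourier transform of the one studied in \cite{PR}.

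\begin{proof}[Proof of Theorem~\ref{thmhalf}]
We may increase $R$ to a power of $2$ with $R\geq1$. Take $p=3$ and $0<\beta<\beta_0$. We construct spaces $\mathcal{X}_{n,\ell}$ which are transparent in $\Sigma_{\pi/2}$.

\smallskip
\emph{Step 1: the absorbing form.} Fix $m\in(0,1]$ and choose $\eps$ so that $\eta=n^{-1/2}$. This $\eps$ is unrelated to the interior mesh. Let
\[
X=\{g\in W^{2,2}(R,\infty):r^mg\in L^2\},
\]
and let $X_0$ be the subspace with zero Cauchy data at $R$. Consider
\begin{equation}\label{absform}
\int_R^\infty\big\{(H_\nu-z)g\;(H_\nu-z)\psi+(\eps r)^{2m}g\psi\big\}\dd r .
\end{equation}
This form is coercive plus compact, because $X$ embeds compactly in $W^{1,2}$. It thus defines a Fredholm operator $X\to X_0^*$ of index two. A function $\psi\in X_0$ which annihilates the range solves the differential equation with zero state at $R$, and so vanishes. Hence the operator is onto, and its kernel $\Lambda(z)$ is a plane depending holomorphically on $z$.

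In the variable $s$, the members of $\Lambda(z)$ solve
\begin{equation}\label{absode}
P^2g+4\mu^2(\eps s)^{2m}g=0,\qquad\mu=\tfrac12k^{-2-m},
\end{equation}
and they continue analytically to $\Re s>0$. This is \eqref{pert} with $E=(\eps s)^{2m}E_0$ and $E_0U=(0,0,0,4\mu^2g)$. By \eqref{Ginf}, the assumptions of Section~\ref{seclayer} hold locally uniformly in $z\in\Sigma_{\pi/(2+m)}$, since $\Re\mu>0$ there.

For these $z$ we rotate the ray, as in \cite{AC}. The form
\[
\int_1^\infty\big\{Pg\,P\psi+4\mu^2(\eps s)^{2m}g\psi\big\}\dd s
\]
on the real $s$ axis is also coercive plus compact, as is seen on multiplying by $\bar\mu$. In the same way it defines a holomorphic family of planes of solutions of \eqref{absode}. For $z>0$ this plane is $\Lambda(z)$. By the identity theorem, the same is true throughout $\Sigma_{\pi/(2+m)}$. Hence, for $g\in\Lambda(z)$ and real $s_1\geq1$,
\[
\mathcal{F}(U(s_1))=\int_{s_1}^\infty\big\{|Pg|^2+4\mu^2(\eps s)^{2m}|g|^2\big\}\dd s .
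\]
Thus $\Re(\bar\mu\mathcal{F})\geq0$. By Lemma~\ref{lemlayer} with $s_1=\rho/\eps$, the states of $\Lambda(z)$ at $kR$ satisfy \eqref{trans}, with a holomorphic $\gamma$ of size $n^{-1/2}$.

\smallskip
\emph{Step 2: discretisation.} Fix $n$ and a compact set of $z$. Write $X=X'\oplus X_0$, with $X'$ spanned by two real functions in $C_c^\infty[R,\infty)$. Let $X_j\subset C_c^\infty(R,\infty)$, $j\geq1$, be an increasing sequence of trial spaces whose union is dense in $X_0$ for every $m\leq1$. Choose $X'$ and $X_j$ independently of $n$ and $m$.

Use the coercive part of \eqref{absform} as inner product. The equation for $\Lambda(z)$ then reads $g_0+\mathcal{K}(z)g=0$, where $g_0$ is the $X_0$ component of $g$ and $\mathcal{K}(z):X\to X_0$ is compact. Its Galerkin version in $X'\oplus X_j$ is $g_0+\pi_j\mathcal{K}(z)g=0$, where $\pi_j$ is the orthogonal projection onto $X_j$. As $\pi_j\mathcal{K}\to\mathcal{K}$ in norm and the limit operator is onto, the Galerkin systems eventually have full rank. Their solution planes, with their states, converge to those of $\Lambda(z)$.

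\smallskip
\emph{Step 3: modulation.} For $g\in X'\oplus X_j$ and $\kappa>0$ put
\[
g^\kappa=\big(1+\sqrt2\,\kappa^{-2}(\eps r)^m\cos\kappa r\big)\,g .
\]
As $\kappa\to\infty$ we have $g^\kappa\to g$ in $C^1$, and
\[
(H_\nu-z)g^\kappa=(H_\nu-z)g+\sqrt2\,(\eps r)^m\cos(\kappa r)\,g+O(1/\kappa).
\]
By the Riemann--Lebesgue lemma, $\int(H_\nu-z)g^\kappa\,(H_\nu-z)\psi^\kappa\dd r$ converges to \eqref{absform}. Set
\[
\mathcal{X}_{n,\ell}=\{g^\kappa:g\in X'\oplus X_j\},
\]
taking first $j\geq n$ and then $\kappa\geq n$ large. We can arrange, for all $\ell\leq N$ and all $z$ in the compact set, that the exterior discrete solutions are determined by their states, and that these form a plane within distance $n^{-2}$ of the plane of states of $\Lambda(z)$. Such an error is admissible in \eqref{trans}.

\smallskip
\emph{Step 4: letting $m\to0$.} Exhaust $\Sigma_{\pi/2}$ by increasing compact sets $K_i\subset\Sigma_{\pi/(2+1/i)}$. The exponents in $N^C$ do not depend on $m\leq1$, so the same $\beta$ serves for all $m$. For $m=1/i$, choose $n_i>n_{i-1}$ such that, for $n\geq n_i$, the conditions of Definition~\ref{deftrans} hold on $K_i$ with each quantity that is required to be $o(1)$ at most $1/i$. Use this value of $m$ for $n_i\leq n<n_{i+1}$. The resulting spaces are transparent in $\Sigma_{\pi/2}$, and Theorem~\ref{thmmatch} applies.

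For a fixed $g$ in some $X'\oplus X_j$ we have $\|g^\kappa-g\|_{W^{2,2}}=O(\eps^m+1/\kappa)$, and $\eps^m\leq n^{-1/2}$. Together with \eqref{interp}, this shows that the $\mathcal{G}_n$ approximate every smooth compactly supported function with finitely many channels. The small mismatch of Cauchy data at $R$ is corrected by multiples of $r^2Y$ and $r^3Y$ in $B_R$. So the $\mathcal{G}_n$ are asymptotically dense.

\smallskip
\emph{Step 5: optimality.} If $\Re z_0<0$ and $t\geq0$, then
\[
\Re\frac{(t-z_0)^2}{-z_0}=t^2\Re\frac1{-z_0}+2t+\Re(-z_0)\geq c(1+t^2).
\]
So $\mathfrak{q}_{z_0}$ is coercive on $W^{2,2}(\RR^d)$ for $V=0$, and coercive plus compact in general. It is non-degenerate unless $z_0$ is an eigenvalue of $H$. By (F1), no other $z_0$ can be a limit point.
\end{proof}

\section*{Appendix}

We prove Lemma~\ref{lembessel}. The facts on Bessel functions can be found in \cite{Watson} and \cite{Olver}.

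(a) The error bound for Hankel's expansion \cite[Chapter~7, \S13]{Olver} gives $e_\pm=\varsigma^{\pm1}e^{\pm is}\phi_\pm(s)$, with $\phi_\pm=1+O(N^2/|s|)$ for $\Re s\geq0$ and $|s|\geq N^3/2$. In the region of the statement, Cauchy's estimates give $\phi_\pm^{(j)}=O(N^2/|s|^{j+1})$ for $j=1,2$. Now
\[
\mp ise_\pm'=se_\pm\mp i\varsigma^{\pm1}e^{\pm is}s\phi_\pm',\qquad P(\mp ise_\pm')=\mp2ie_\pm .
\]
After division by $\varsigma^{\pm1}e^{\pm is}$, the state of $e_\pm$ is $(1,\pm i,0,0)+O(N^2/|s|)$. The state of $\mp ise_\pm'$ is $s$ times that state, plus $(0,1,\mp2i,2)+O(N^2/|s|)$. The constant vectors are the columns of $G_\infty$.

(b) If $\nu\leq0$ take $M=1$. This concerns at most two values of $\ell$, for which the assertions are clear. If $\nu>0$ take $M=|e_+|$. By Nicholson's formula \cite[\S13.74]{Watson}, $M$ decreases to $1$. For real $s$, the Wronskian relation gives
\[
\varphi(s)=2M(s)\sin\int_0^sM^{-2},\qquad\text{so that}\qquad|\varphi(s)|\leq2s/M(s).
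\]
Taylor's formula on $[s,s+1]$ and $Pe_+=0$ give $|e_+'(s)|\leq C(1+\nu s^{-2})M(s)$. Then $\varphi e_+'-\varphi'e_+=2i$ bounds $M|\varphi'|$ by a polynomial in $N$ and $s$, for $s\geq1$. The other entries of $\Psi$ follow from the differential equation. Since $|\det\Psi\mathsf{M}|=16$, the inverse is polynomially bounded too.

For $s\in K$ use instead
\[
J_\lambda(s)\sim\frac{(s/2)^\lambda}{\Gamma(\lambda+1)},\qquad H^{(1)}_\lambda(s)\sim-\frac i\pi\Gamma(\lambda)(s/2)^{-\lambda}\qquad(\lambda\to\infty),
\]
which hold uniformly on $K$, together with the recurrence relations for the derivatives. These also give $M(|s|)\asymp M(1)|s|^{-\ell}$.

(c) We have $\varphi=\sqrt{2\pi s}\,J_\lambda$, and $M(1)\asymp2^\lambda\Gamma(\lambda)$ for large $\lambda$. The claim follows from the power series of $J_\lambda$. \qed

\end{document}
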